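# Margins of Noise-Corrected Sample Averages using a Single Statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the margin theorem of Stempfel, Ralaivola and Denis, according to which suitable averages of a noisily labelled sample are correctly labelled and have a large margin. The proof combines the selection rule and the margin condition into one real statistic and applies the bounded differences inequality to it once. The printed theorem lacks a square on the noise factor in its sample size, and we show that it is false without it. We prove the corrected theorem for all noise rates, with the constant $128^2$ lowered to $129$. The printed statement follows whenever the two noise rates sum to at most $126/127$.

## 1 Introduction

When labels are flipped at random, no single training example can be trusted, but an average of many examples can. The Sample Average Machine of Stempfel, Ralaivola and Denis [1] is built on this observation. It cuts the sample with hyperplanes, computes noise-corrected averages on each side, and keeps those whose estimated mass is large enough.

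The main result of [1], its Theorem 2, concerns a distribution of margin $\gamma$ whose classes are mislabelled at rates $\eta^+$ and $\eta^-$. Write $\beta=1/(1-\eta^+-\eta^-)$. The theorem asserts that, with probability at least $1-\delta$, any $n$ given hyperplanes yield at least $n$ points of margin $\gamma/17$, provided the sample size satisfies

$$m>\frac{128^2\,\beta\,\ln(8n/\delta)}{\gamma^2}.\tag{1}$$

This statement needs a correction: no method can achieve it for all noise rates with a sample size linear in $\beta$. The right factor is $\beta^2$. We prove the theorem with that factor, for the same points and selection rule, in any Hilbert space, and with better constants. The proof uses no result of [1]. Its one probabilistic tool is proved below in a few lines.

Section 2 fixes the setting and discusses earlier work. Section 3 recalls the construction and proves the theorem. Section 4 gives the counterexample to (1).

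## 2 Notation and Statement of the Problem

Let $\mathcal X$ be a real Hilbert space. As in [1], examples are unit vectors, labels lie in $\{-1,+1\}$, and hyperplanes pass through the origin.

**Definition 1 (Margin).** *For $\gamma>0$, a distribution $D$ of labelled examples belongs to $\mathcal D^\gamma$ if some unit vector $\mathbf w^*$ satisfies $y\,\mathbf w^*\cdot\mathbf x\ge\gamma$ almost surely. The margin of a vector $\mathbf z\neq0$ with label $s$ is $s\,\mathbf w^*\cdot\mathbf z/\|\mathbf z\|$.*

In particular, $\gamma\le1$.

**Definition 2 (Noisy sample).** *Let $\eta^+,\eta^-\ge0$ satisfy $\eta^++\eta^-<1$. Let $\mathcal S=((\mathbf x_i,y_i))_{i\le m}$ be drawn from $D$. The noisy sample $\mathcal S^{\eta}=((\mathbf x_i,y_i^\eta))_{i\le m}$ is obtained by flipping the labels independently, a label $s$ being flipped with probability $\eta^s$.*

Theorem 2 of [1] prints the condition $\eta^+-\eta^-<1$. We read it with a plus sign, as the noise model of that paper requires.

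The problem is to compute labelled points of large margin from $\mathcal S^\eta$ and the noise rates. The use of averages for this purpose goes back to the noise-tolerant perceptrons of [2–4]. A multiclass version, with a dimension-dependent sample size, is given in [5]. The noise correction used below is that of [1], and it also appears in [6, 7].

The only earlier argument we know for the margin theorem is the one in [1]. It bounds the sampling error of each average by symmetrization, and then the error due to noise. It repeats both steps for the masses, and finally carries these errors through the quotient that defines the margin. One can shorten it by quoting a deviation bound for vector means, such as [8] or the bound for symmetric noise in [9]. That still leaves a vector estimate, a separate mass estimate and the perturbation of the quotient.

Our contribution is the statistic (5), which replaces those three steps by one scalar tail bound. The tools applied to it, bounded differences and a second-moment bound on a norm, are standard; see for instance [10, Appendix B.2].

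## 3 Analysis of the Sample Average Machine

### 3.1 High Level Description

We hold the clean sample fixed, so that only the label flips are random. The four estimated masses attached to a hyperplane sum to exactly one, so some average is always kept.

It remains to exclude an average that has both a large estimated mass and a small margin. We add a multiple of its mass to its margin deficit. For such an average the sum is large. In expectation, however, the mass and the margin cancel, leaving only a term of order $\beta/\sqrt m$.

### 3.2 Generation of the New Sample

**Sample Estimates.** A vector $\mathbf w$ defines four *cells* $Z=(H,s)$, where $H$ is $\{\mathbf x:\mathbf w\cdot\mathbf x\ge0\}$ or its complement, and $s=\pm1$. Set

$$a_i^s=\beta\big(\mathbb 1[y_i^\eta=s]-\eta^{-s}\big),\qquad 
\hat p(Z)=\frac1m\sum_{i:\,\mathbf x_i\in H}a_i^s,\qquad 
\hat{\boldsymbol\mu}(Z)=\frac1m\sum_{i:\,\mathbf x_i\in H}a_i^s\,\mathbf x_i .\tag{2}$$

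Here $\eta^{-s}$ is the noise rate of the class opposite to $s$. The quantities $\hat{\boldsymbol\mu}$ and $\hat p$ are exactly the estimates in equations (3) and (4) of [1], where the cells are called $A,B,E,F$.

Given $\mathbf w_1,\dots,\mathbf w_n$ and a threshold $\tau$, the new sample $\mathcal S^\mu$ has one entry $(\hat{\boldsymbol\mu}(Z),s)$ for each of the $4n$ cells that satisfies $\hat p(Z)\ge\tau$. The theorem of [1] uses $\tau=3/16$ and counts points in this way.

The event $y_i^\eta=s$ has probability $1-\eta^s$ if $y_i=s$, and $\eta^{-s}$ otherwise. Hence, for fixed $\mathcal S$,

$$a_i^++a_i^-=1,\qquad \mathbb E\,a_i^s=\mathbb 1[y_i=s],\qquad \operatorname{Var}a_i^s\le\beta^2/4 .\tag{3}$$

**Concentration.** We need McDiarmid's inequality only for two-valued variables. We include its standard proof, whose first step is Hoeffding's lemma [12].

**Lemma 1 ([11]).** *Let $U_1,\dots,U_m$ be independent $\{-1,+1\}$-valued random variables. Let $f$ be a real function of them that changes by at most $c>0$ when one argument changes. Then, for $t>0$,*

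$$\mathbb P\{f\ge\mathbb Ef+t\}\le\exp\big(-2t^2/(mc^2)\big).$$

*Proof.* Let $B$ be a Bernoulli variable of mean $q$, and put $\varphi(u)=\ln\mathbb Ee^{u(B-q)}$. Then $\varphi(0)=\varphi'(0)=0$ and $\varphi''(u)=r(1-r)\le1/4$, where $r=qe^u/(1-q+qe^u)$. So $\varphi(u)\le u^2/8$.

Let $g$ be the expectation of $f$ over $U_m$ alone. With the other variables fixed, $f-g$ has the form $d(B-q)$ with $|d|\le c$. Hence $\mathbb Ee^{\lambda f}\le e^{\lambda^2c^2/8}\,\mathbb Ee^{\lambda g}$. The differences of $g$ are again at most $c$, so induction gives $\mathbb Ee^{\lambda(f-\mathbb Ef)}\le e^{m\lambda^2c^2/8}$. Apply Markov's inequality with $\lambda=4t/(mc^2)$. ∎

### 3.3 Margins of the Generated Points

**Theorem 1.** *Let $D\in\mathcal D^\gamma$, $\varepsilon,\delta\in(0,1)$, $\tau\in(0,1/4]$, $n\ge1$ and $\mathbf w_1,\dots,\mathbf w_n\in\mathcal X$. Then $\mathcal S^\mu$ always has at least $n$ entries. If*

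$$m\ge\frac{4\,\beta^2\ln(4n/\delta)}{(\varepsilon\tau\gamma)^2},\tag{4}$$

*then, with probability at least $1-\delta$, all its entries are nonzero and have margin greater than $(1-\varepsilon)\gamma$.*

*Proof.* By (3), the four values $\hat p(Z)$ of each $\mathbf w_j$ sum to $1$. One of them is therefore at least $1/4\ge\tau$, which proves the first claim.

Condition on $\mathcal S$, fix a cell $Z=(H,s)$, and omit $Z$ from the notation. Define

$$f=\varepsilon\gamma\,\hat p+(1-\varepsilon)\gamma\,\|\hat{\boldsymbol\mu}\|-s\,\mathbf w^*\cdot\hat{\boldsymbol\mu}.\tag{5}$$

Call the cell *bad* if $\hat p\ge\tau$ and $s\,\mathbf w^*\cdot\hat{\boldsymbol\mu}\le(1-\varepsilon)\gamma\|\hat{\boldsymbol\mu}\|$. A bad cell has $f\ge\varepsilon\tau\gamma$.

*The mean of $f$.* Put $p=\mathbb E\hat p$. By (3), $m\,\mathbb E\hat{\boldsymbol\mu}$ is the sum of the $mp$ examples in $H$ whose true label is $s$. Thus $\|\mathbb E\hat{\boldsymbol\mu}\|\le p$ and $s\,\mathbf w^*\cdot\mathbb E\hat{\boldsymbol\mu}\ge\gamma p$. By independence,

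$$\mathbb E\|\hat{\boldsymbol\mu}-\mathbb E\hat{\boldsymbol\mu}\|^2=\frac1{m^2}\sum_{i:\,\mathbf x_i\in H}\operatorname{Var}a_i^s\le\frac{\beta^2}{4m}.$$

The triangle and Cauchy–Schwarz inequalities give $\mathbb E\|\hat{\boldsymbol\mu}\|\le p+\beta/(2\sqrt m)$, and so

$$\mathbb Ef\le\varepsilon\gamma p+(1-\varepsilon)\gamma\Big(p+\frac{\beta}{2\sqrt m}\Big)-\gamma p\le\frac{\beta}{2\sqrt m}.$$

*The tail of $f$.* Put $L=\ln(4n/\delta)>1$. By (4), and since $2-\sqrt2>1/2$,

$$\varepsilon\tau\gamma\ \ge\ 2\beta\sqrt{L/m}\ \ge\ \mathbb Ef+\beta\sqrt{2L/m}.$$

Changing one noisy label moves each of $\hat p$ and $\hat{\boldsymbol\mu}$ by at most $\beta/m$. It therefore moves $f$ by at most $(\gamma+1)\beta/m\le2\beta/m$. Lemma 1, with $c=2\beta/m$ and $t=\beta\sqrt{2L/m}$, shows that the cell is bad with probability at most $e^{-L}=\delta/(4n)$.

With probability at least $1-\delta$, none of the $4n$ cells is bad. Every entry of $\mathcal S^\mu$ then satisfies $s\,\mathbf w^*\cdot\hat{\boldsymbol\mu}>(1-\varepsilon)\gamma\|\hat{\boldsymbol\mu}\|$, which also forces $\hat{\boldsymbol\mu}\ne0$. Averaging over $\mathcal S$ completes the proof. ∎

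**Corollary 1 (Theorem 2 of [1], corrected).** *Take $\tau=3/16$. With probability at least $1-\delta$, the sample $\mathcal S^\mu$ consists of at least $n$ points, all of margin greater than $\gamma/17$, under either of the following conditions:*

*(a) $m\ge129\,\beta^2\ln(4n/\delta)/\gamma^2$;*

*(b) the printed bound (1) holds and $\eta^++\eta^-\le126/127$.*

*Proof.* For (a), take $\varepsilon=16/17$, so that $4/(\varepsilon\tau)^2=1156/9<129$. In case (b) we have $\beta\le127$, so $129\beta^2\le129\cdot127\,\beta<128^2\beta$, and (1) implies (a). ∎

*Remark 1.* If one keeps the constant $128^2$ in (1) and only squares $\beta$, the choice $\varepsilon=1/12$, $\tau=3/16$ gives margin $11\gamma/12$ in place of $\gamma/17$.

*Remark 2.* Because the proof conditions on $\mathcal S$, the vectors $\mathbf w_j$ may depend on $\mathcal S$ and on any randomness independent of the flips. This covers Algorithm 1 of [1], which draws them from the span of the training points. The analysis in [1] treats them as fixed in advance.

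## 4 Necessity of the Correction

The square is lost in Lemma 3 of [1], whose proof is omitted there. One label moves an estimate by $\beta/m$, and McDiarmid's inequality involves the square of this quantity.

Quadratic dependence on the noise factor is familiar from lower bounds for PAC learning [13, 14]. Le Cam's two-point method [15] shows that it is needed even to produce one correctly labelled point.

**Proposition 1.** *Let $\mathcal X=\mathbb R$, $\beta>1$ and $\eta^+=\eta^-=(1-1/\beta)/2$. Consider any procedure, possibly randomized, that outputs a labelled point from $m$ noisy examples. For some $D\in\mathcal D^1$, its output fails to have positive margin with probability at least $\frac14(1-\beta^{-2})^m$.*

*Proof.* For $\sigma=\pm1$, let $D_\sigma$ be concentrated on the example $(1,\sigma)$, so that $\mathbf w^*=\sigma$. The noisy labels are independent signs of mean $\sigma/\beta$. Let $P_\sigma$ be their joint law.

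No output has positive margin for both targets. The two failure probabilities therefore sum to at least $\sum_u\min(P_+(u),P_-(u))$, where $u$ ranges over $\{-1,+1\}^m$. Since $\sum_u\max(P_+(u),P_-(u))\le2$, the Cauchy–Schwarz inequality gives

$$\sum_u\min(P_+(u),P_-(u))\ge\frac12\Big(\sum_u\sqrt{P_+(u)P_-(u)}\Big)^2=\frac12(1-\beta^{-2})^m .$$

One of the two failure probabilities is at least half of this. ∎

Take $\gamma=1$, $n=1$, $\delta=1/8$, $\beta=10^6$ and $m=10^{11}$. The right-hand side of (1) is less than $7\cdot10^{10}$, so (1) holds. Yet the failure probability is at least $\frac14(1-m/\beta^2)=0.225>\delta$. The printed theorem is therefore false, whatever method generates the point.

*Remark 3.* It does not help to ask only that *some* entry of $\mathcal S^\mu$ be correct. Take $D_+$, $\mathbf w_1=1$ and the cell $A=([0,\infty),+1)$. Then $\hat p(A)$ is an affine function of a binomial variable, with mean $1$ and variance $(\beta^2-1)/(4m)$. Fix $\delta<1/2$, let $m$ be the least integer satisfying (1), and let $\beta\to\infty$. The variance tends to infinity, so $\mathbb P\{\hat p(A)<3/16\}\to1/2$ by the central limit theorem. On that event the only entry of $\mathcal S^\mu$ is $(1-\hat p(A),-1)$, whose margin is $-1$.

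## 5 Conclusion

The margin guarantee of the Sample Average Machine follows from an exact identity for the estimated masses and one scalar tail bound. The argument gives any margin below $\gamma$, is independent of the dimension, and allows the hyperplanes to depend on the training points. Its factor $\beta^2$ cannot be avoided. Like the theorem of [1], it concerns the generated points, and does not bound the error on $D$ of a classifier trained on them.
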